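# When Sparse Quadratic Discriminant Analysis Can Attain the Bayes Rate: A Sharp Condition for Ill-Conditioned Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Shao (2015) showed that a thresholded quadratic discriminant rule approaches the Bayes misclassification rate when the mean difference, the covariance matrices, and their difference are sparse, and all eigenvalues lie between fixed positive constants. We let the condition number $\kappa$ diverge and determine when the Bayes rate remains attainable under the same sparsity measures. Our condition on the sample size $n$ is sufficient for dimension $p\ge n$ and necessary for $p\ge n^{20}$. For bounded numbers of nonzero elements, it reads $\kappa\log p+\min(\kappa^2\log p,\kappa^{5/2})=o(n)$. No bound is needed on the means, on the $L_1$ norms of the inverse covariance matrices, or on the density of the discriminant function. The classifier rests on a covariance estimator with small relative error in all directions having a prescribed number of nonzero components, a number that may be exponentially larger than $n$.

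*Key words and phrases:* Classification, condition number, high dimensionality, minimax lower bound, sparse covariance matrix, unequal covariance matrices.

## 1. Introduction

A vector $x$ is drawn with equal probability from $N_p(\mu_1,\Sigma_1)$ or $N_p(\mu_2,\Sigma_2)$, and its class is to be inferred from $n$ labeled observations. The benchmark is the Bayes rule, which is quadratic in $x$. When $p$ exceeds $n$, a rule built from data can approach this benchmark only under structural assumptions.

For $\Sigma_1=\Sigma_2$, Shao et al. (2011) assumed that $\delta=\mu_2-\mu_1$ and the covariance matrix are sparse, and used the thresholding of Bickel and Levina (2008). Li and Shao (2015, Theorem 3) extended this to quadratic discriminant analysis (QDA), with $\Delta=\Sigma_2-\Sigma_1$ also sparse. Jiang, Wang, and Leng (2018) and Cai and Zhang (2021) assumed instead that the coefficients of the Bayes rule are sparse. With $s$ nonzero coefficients, Cai and Zhang obtained an excess error of order $s\log p\,(\log n)^2/n$ and proved it optimal up to the factor $(\log n)^2$. Wang, Wu, and Yao (2021) studied phase transitions for rare and weak signals, and Aoshima and Yata (2019) treated non-sparse classes with diverging separation.

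The results of Li and Shao, of Jiang et al., and of Cai and Zhang keep all eigenvalues between fixed constants, and they use a density condition when the separation is bounded. The eigenvalue assumption excludes nearly collinear variables. For some sparse graphical models, such an assumption can be dropped at little cost (Kelner et al. (2020)). We know of no published result that determines its cost for classification with sparse covariance matrices.

This paper gives a necessary and sufficient condition for attaining the Bayes rate in the model of Li and Shao when the condition number $\kappa$ may diverge. A plug-in argument asks for a spectral norm error of $o(1/\kappa)$. With the optimal rate of Cai and Zhou (2012), this takes a sample size exceeding $\kappa^2\log p$. We show that classification can be much easier: in very high dimensions the sample size is linear in $\kappa$, and in an intermediate range it does not depend on $p$. Our rule differs from that of Li and Shao, and it is not computationally efficient. The results describe what is statistically possible.

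Several ingredients are borrowed. Polynomial approximation as a source of decay for inverse matrices is due to Demko, Moss, and Smith (1984). Our cutoff inequality is a discrete form of the IMS localization formula (Cycon et al. (1987)). Repeated refinement of a preconditioner appears in Li, Miller, and Peng (2013) and Kamath et al. (2019). Treating small and large elements separately, with a count of the large ones, is in the spirit of Friedman, Kahn, and Szemerédi (1989). Jiang et al. also chose the intercept by minimizing an empirical error. The lower bounds use chi-square calculations for mixtures, as in Ingster, Pouet, and Tsybakov (2009) and Cai and Zhou (2012).

Section 2 fixes the setting. Section 3 presents the estimator, the classifier, and the main results. Section 4 works out an example. Proofs are in the Appendix.

## 2. Preliminary Results

We write $\|u\|$ for the Euclidean norm, and $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms. Also, $\langle A,E\rangle=\mathrm{tr}(A'E)$ and $\|u\|_Q^2=u'Qu$. A vector is *$N$-sparse* if it has at most $N$ nonzero components. Absolute values of vectors and matrices, and products of a function on $\{1,\dots,p\}$ with a vector, are taken componentwise.

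Fix $g,h,\eta\in[0,1)$ and put $0^0=0$. The letter $C$ denotes positive constants depending only on $g,h,\eta$. Subscripts such as $C_\varepsilon$ indicate further dependence.

Let $\Theta$ be the set of $(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$ such that

(C1) the eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[m,1]$, where $m=1/\kappa$;

(C2) $\sum_j|\delta_j|^{2g}\le d_p$, $\ \max_i\sum_j|\sigma_{1ij}|^h\le c_p$, and $\sum_{i,j}|\Delta_{ij}|^\eta\le c_{1p}$.

These are the sparsity measures of Li and Shao (2015). Each of $\kappa,d_p,c_p,c_{1p}$ may depend on $n$. The upper bound 1 in (C1) is only a choice of scale. We take $\kappa\ge20$ and $c_p\ge20$, and often write $c$ for $c_p$. The class sample sizes are $n_1$ and $n_2$, with $n=n_1+n_2$. In asymptotic statements we assume

(C3) $p\ge n$, $\ n^{-1}\log p\to0$, and $n_1/n$ has a limit in $(0,1)$.

Let $R(X)$ be the misclassification rate of a rule given the training sample $X$, and let $R_B$ be that of the Bayes rule. Since $0\le R(X)-R_B\le1$, convergence of this difference to zero in mean and in probability are equivalent.

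The first lemma collects standard facts. Put
$$w(A,x)=\|A\|_F\sqrt{x/n}+\|A\|_2\,x/n .$$

**Lemma 1.**

(i) *Let $S=n^{-1}\sum_iy_iy_i'$, where $y_1,\dots,y_n$ are independent $N_p(0,\Sigma)$. For any fixed $A$ and $x>0$,*
$$P\{|\langle A,S-\Sigma\rangle|>Cw(\Sigma^{1/2}A\Sigma^{1/2},x)\}\le2e^{-x}.$$

(ii) *The total variation distance between $N_p(0,I)$ and $N_p(b,I+U)$ is at most $C(\|b\|+\|U\|_F)$. It tends to 1, uniformly in $p$, if $\|b\|+\|U\|_F\to\infty$ or if the smallest eigenvalue of $I+U$ tends to 0.*

(iii) *Let $\phi_B$ be the log likelihood ratio of class 2 to class 1. The rule choosing class 2 when $\phi>0$ has excess error at most $\mathrm E_1|\phi-\phi_B|+\mathrm E_2|\phi-\phi_B|$, where $\mathrm E_k$ is expectation under class $k$.*

Let $\mathcal C$ be the set of symmetric matrices with eigenvalues in $[m,1]$ and $\max_i\sum_j|\sigma_{ij}|^h\le c$. Each $\Sigma\in\mathcal C$ defines a distance between variables. If $i\ne j$ and $\sigma_{ij}\ne0$, join $i$ and $j$ by an edge whose length is the smallest integer $t\ge1$ with $|\sigma_{ij}|^{1-h}>c^{-t}$. Let $\rho$ be the shortest path distance, possibly infinite. For a set $T$ and an integer $r\ge1$, define
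$$B(T,r)=\{i:\rho(i,T)\le r\},\qquad \chi_{T,r}(i)=\cos\frac{\pi\min\{\rho(i,T),r\}}{2r}.$$
The cutoff $\chi_{T,r}$ equals 1 on $T$, vanishes outside $B(T,r)$, and increases with $T$.

**Lemma 2.** *Let $\Sigma\in\mathcal C$ and $Q=\Sigma+\lambda I$, where $0\le\lambda\le1$.*

(i) *$|B(i,r)|\le c^{Cr}$ for all $i$.*

(ii) *$\|\chi_{T,r}u\|_Q^2\le\|u\|_Q^2+Cr^{-2}\|u\|^2$ for all $u$.*

(iii) *If $\lambda>0$, there are an integer $r_0\in[\lambda^{-1/2},C\lambda^{-1/2}]$ and matrices $G,H$, whose $(i,j)$th elements vanish when $\rho(i,j)>r_0$, such that*
$$\|Q^{1/2}G-I\|_2\le1/4,\qquad\|HQ^{-1/2}-I\|_2\le1/4 .$$

## 3. Sparse Estimators and the Localized QDA

The results are expressed through
$$s_\delta=(d_p\kappa^g)^{1/(1-g)},\qquad s_\Delta=(c_{1p}\kappa^\eta)^{2/(2-\eta)},\qquad s_\Sigma=(c_p\kappa)^{1/(1-h)},$$
$$L_p=\min\{\log p,\ \sqrt\kappa\log c_p\}.$$

We first estimate $\Sigma\in\mathcal C$ from $n$ independent $N_p(0,\Sigma)$ vectors with second moment matrix $S$. Given a finite list of matrices $A$ and tolerances $t_A$, let $\hat\Sigma$ be a measurably chosen member of $\mathcal C$ such that
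$$|\langle A,S-\hat\Sigma\rangle|\le t_A\quad\text{for all }A\text{ in the list}.\tag{3.1}$$
If there is none, put $\hat\Sigma=I/2$. The next lemma shows that a rough preliminary estimate determines a list for which $\hat\Sigma$ is accurate.

**Lemma 3.** *Fix $\tilde\Sigma\in\mathcal C$, $\lambda\in[m,1]$, $\varepsilon\in(0,1/2)$, and $1\le N\le p$. Put*
$$Q=\tilde\Sigma+\lambda I,\qquad\tau=\Big(\frac{\varepsilon\lambda}{2c}\Big)^{1/(1-h)},\qquad L=\min\{\log p,\ \log(N/\varepsilon)+\sqrt\kappa\log c\}.$$
*Suppose that $p\ge n\ge C(\varepsilon^{-2}\tau^{-1}\log p+\tau^{-2}L)$ with $C$ large enough. There is a list, not depending on $\Sigma$, with the following property. If $\Sigma\in\mathcal C$ and $u'\Sigma u\le2u'Qu$ for all $N$-sparse $u$, then, with probability at least $1-4p^{-3}$,*
$$|u'(\hat\Sigma-\Sigma)u|\le C\varepsilon\,u'Qu\quad\text{for all $N$-sparse }u.$$

We apply this lemma to independent subsamples, halving $\lambda$ each time.

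**Theorem 1.** *Let $\varepsilon\in(0,1/2)$ and $1\le N\le p$. If*
$$p\ge n\ge C_\varepsilon\big[s_\Sigma\log p+s_\Sigma^2\min\{\log p,\ \log N+\sqrt\kappa\log c\}\big],$$
*there is an estimator $\hat\Sigma\in\mathcal C$ such that, for every $\Sigma\in\mathcal C$, with probability at least $1-1/p$,*
$$|u'(\hat\Sigma-\Sigma)u|\le\varepsilon\,u'\Sigma u\quad\text{for all $N$-sparse }u.\tag{3.2}$$

Property (3.2) lets us approximate the action of $\Sigma^{-1}$ on sparse vectors. Let $r=\lceil\sqrt{\kappa/\varepsilon}\rceil$. For a set $T$, invert the principal submatrix of $\hat\Sigma$ on the ball $B(T,r)$ defined by $\hat\Sigma$, and pad the inverse with zeros. Call the result $P_T$.

**Lemma 4.** *Let $|T|\le2s$, and suppose that (3.2) holds with $N=\min\{p,\lceil2sc^{Cr}\rceil\}$, where $C$ is as in Lemma 2(i). Then $O=\Sigma^{1/2}P_T\Sigma^{1/2}$ satisfies $\|O\|_2\le2$, and*
$$\|(O-I)\Sigma^{-1/2}y\|\le C\sqrt\varepsilon\,\|\Sigma^{-1/2}y\|\quad\text{for all $y$ supported in }T.$$

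We now define the localized QDA (LQDA). Its tuning parameters are an integer $s$ and $\varepsilon,\gamma\in(0,1/2)$. Reserve half of each class sample for validation. From disjoint parts of the remaining class 1 observations, compute:

- the estimator $\hat\Sigma$ of Theorem 1, with $N$ as in Lemma 4, based on order $n$ differences of disjoint pairs, each divided by $\sqrt2$ (take $\hat\Sigma=I/2$ if that theorem does not apply);
- the mean $\bar x$ of $n_0$ observations, where $n_0$ is of order $n$;
- one further normalized difference $\xi\sim N_p(0,\Sigma_1)$.

A *candidate* is a pair $(\delta_0,\Delta_0)$ of a vector and a symmetric matrix, each with at most $s$ nonzero elements, all in $n^{-3}\mathbb Z\cap[-n,n]$. Let $T$ be the set of variables that it involves. Each candidate gives the scores
$$\delta_0'x,\qquad(x-\bar x)'\Delta_0(x-\bar x),\tag{3.3}$$
and, for each $a=(1+\gamma)^j\le n^5$ with integer $j\ge1$, the score
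$$y'P_T\Big(I+\frac{\Delta_0P_T}{a}\Big)^{-1}\Big(\frac{\Delta_0P_Ty}{2a}+\frac{\delta_0}{\sqrt a}\Big),\qquad y=\frac{x-\bar x-(a-1-n_0^{-1})^{1/2}\xi}{\sqrt a}.\tag{3.4}$$
Undefined scores are omitted. The LQDA chooses class 2 when a score exceeds a threshold. The score and the real threshold are selected to minimize the average of the two validation error rates.

**Theorem 2.** *Assume (C3).*

(i) *If*
$$(s_\delta+s_\Delta+s_\Sigma)\log p+s_\Sigma^2L_p=o(n),\tag{S1}$$
*then, for suitable tuning sequences, $\sup_\Theta\mathrm E\{R_{\rm LQDA}(X)-R_B\}\to0$.*

(ii) *Suppose that $D_p\to\infty$ and*
$$d_p(n^{-1}\log p)^{1-g}+c_{1p}(n^{-1}\log p)^{1-\eta/2}=o(D_p^2).\tag{S2}$$
*Then, for suitable tuning sequences and arbitrary $\kappa$ and $c_p$, $\mathrm ER_{\rm LQDA}(X)\to0$ uniformly over the members of $\Theta$ with $\|\delta\|^2+\|\Delta\|_F^2\ge D_p^2$.*

**Theorem 3.** *Assume (C3), $p\ge n^{20}$, and $d_p\ge1$. If (S1) fails, then every sequence of rules satisfies*
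$$\limsup_{n\to\infty}\ \sup_\Theta\mathrm E\{R(X)-R_B\}>0.$$
*Under these assumptions, the Bayes rate is therefore uniformly attainable if and only if (S1) holds.*

(1) *Comparison with Theorem 3 of Li and Shao (2015).*

That theorem takes $\kappa$ bounded. The hypotheses of its first part imply $(s_\delta+s_\Delta+s_\Sigma^2)\log p=o(n)$, and hence (S1). Those of its second part imply (S2). Theorem 2 thus covers both parts. It drops the bound on the means, the density condition, and every condition on $v_p$, the larger $L_1$ norm of the two inverse covariance matrices.

For example, if $g=h=\eta=0$, their first part requires $c_{1p}^2c_p^2v_p^6\log p=o(n)$. In (S1), the only condition on $\Delta$ is then $c_{1p}\log p=o(n)$, whatever the value of $\kappa$.

(2) *Comparison with direct methods.*

The class $\Theta$ and the class of Cai and Zhang (2021) are not nested. Even apart from its eigenvalue assumption, their theory does not cover $\Theta$, because $\Sigma_1^{-1}\delta$ need not be nearly sparse. The proof of Theorem 3 exhibits a member of $\Theta$ in which $\delta$ has one nonzero component, while a fixed share of $\|\Sigma_1^{-1}\delta\|^2$ is spread evenly over at least $e^{L_p/20}$ groups of variables. This spreading produces the last term of (S1).

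(3) *Scope.*

The LQDA uses the constants defining $\Theta$ and an exhaustive search. We do not know whether a polynomial time rule succeeds under (S1). The exponent 20 in Theorem 3 has not been optimized.

## 4. An Example

Let $g=h=\eta=0$, and let $d_p\ge1$, $c_p$, and $c_{1p}$ be bounded. Then (S1) becomes
$$\kappa\log p+\min(\kappa^2\log p,\ \kappa^{5/2})=o(n).$$
For $\log p=n^\nu$, Theorems 2 and 3 give Table 1.

Table 1. Condition numbers for which the Bayes rate is attainable.

| Dimension | Necessary and sufficient condition |
|---|---|
| $0<\nu\le1/5$ | $\kappa=o(n^{(1-\nu)/2})$ |
| $1/5\le\nu\le3/5$ | $\kappa=o(n^{2/5})$ |
| $3/5\le\nu<1$ | $\kappa=o(n^{1-\nu})$ |

The plug-in requirement $\kappa^2\log p=o(n)$ is sharp only in the first row. In the second row, increasing the dimension does not change the condition. In the third, the critical condition number is the square of the one allowed by the plug-in requirement.

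## References

Aoshima, M. and Yata, K. (2019). High-dimensional quadratic classifiers in non-sparse settings. *Methodol. Comput. Appl. Probab.* **21**, 663-682.

Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577-2604.

Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* **49**, 1537-1568.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389-2420.

Cycon, H., Froese, R., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators*. Springer, Berlin.

Demko, S., Moss, W. and Smith, P. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491-499.

Friedman, J., Kahn, J. and Szemerédi, E. (1989). On the second eigenvalue in random regular graphs. *Proc. 21st STOC*.

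Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.* **43**, 439-561.

Ingster, Y., Pouet, C. and Tsybakov, A. (2009). Sparse classification boundaries. arXiv:0903.4807.

Jiang, B., Wang, X. and Leng, C. (2018). A direct approach for sparse quadratic discriminant analysis. *J. Mach. Learn. Res.* **19**.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *Proc. 32nd COLT*.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *Adv. Neural Inf. Process. Syst.* **33**.

Li, M., Miller, G. and Peng, R. (2013). Iterative row sampling. *Proc. 54th FOCS*.

Li, Q. and Shao, J. (2015). Sparse quadratic discriminant analysis for high dimensional data. *Statist. Sinica* **25**, 457-473.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.* **18**, 1269-1283.

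Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Shao, J., Wang, Y., Deng, X. and Wang, S. (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *Ann. Statist.* **39**, 1241-1265.

Wang, W., Wu, J. and Yao, Z. (2021). High dimensional quadratic discriminant analysis: optimality and phase transitions. arXiv:2108.10802.

## Appendix: Proofs

### Proof of Lemma 1

Part (i) is the Hanson-Wright inequality (Rudelson and Vershynin (2013)).

The first claim of (ii) follows from Pinsker's inequality when $\|U\|_F\le1/2$, and is trivial otherwise. For the second, let $\lambda_i$ be the eigenvalues of $I+U$. The Hellinger affinity is
$$\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\exp\{-b'(2I+U)^{-1}b/4\}.$$
A positive lower bound on it confines the $\lambda_i$ to a compact subset of $(0,\infty)$, and then bounds $\sum_i(\lambda_i-1)^2$ and $\|b\|$.

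For (iii), the class densities satisfy $|f_2-f_1|\le(f_1+f_2)|\phi_B|$, and $|\phi_B|\le|\phi-\phi_B|$ wherever the two rules disagree. ∎

### Proof of Lemma 2

(i) At most $c^{1+th/(1-h)}\le c^{t/(1-h)}$ edges of length $t$ meet a vertex. Hence at most $(2c^{1/(1-h)})^t$ paths of total length $t$ start there. Sum over $t\le r$.

For the other parts, put $\|A\|_*=\max_i\sum_j|a_{ij}|c^{\rho(i,j)}$, the sum being over nonzero elements. This norm is submultiplicative by the triangle inequality. The definition of edge length gives $|\sigma_{ij}|c^{\rho(i,j)}\le c|\sigma_{ij}|^h$, so $\|\Sigma\|_*\le c^2$.

(ii) Let $\rho_i=\min\{\rho(i,T),r\}$, and let $\Sigma^{(t)}$ retain the elements of $\Sigma$ with $\rho_i-\rho_j=t$. This matrix consists of blocks of $\Sigma$ occupying disjoint rows and columns, so $\|\Sigma^{(t)}\|_2\le1$. Its absolute row and column sums are at most $c^{2-|t|}$, so also $\|\Sigma^{(t)}\|_2\le c^{2-|t|}$. With $\chi=\chi_{T,r}$ and $\bar\chi=(1-\chi^2)^{1/2}$,
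$$\|\chi u\|_Q^2+\|\bar\chi u\|_Q^2=\|u\|_Q^2-\sum_t\Big(1-\cos\frac{\pi t}{2r}\Big)u'\Sigma^{(t)}u\le\|u\|_Q^2+Cr^{-2}\|u\|^2.$$

(iii) For each $t\ge0$, the Chebyshev approximation of the reciprocal gives a polynomial $q_t$ of degree at most $C\lambda^{-1/2}$ with $|1-(x+t^2)q_t(x)|\le1/10$ on $[\lambda,2]$. Since $x^{-1/2}=(2/\pi)\int_0^\infty(x+t^2)^{-1}dt$, the polynomial $q=(2/\pi)\int_0^\infty q_t\,dt$ satisfies $|\sqrt x\,q(x)-1|\le1/10$ there.

The Chebyshev coefficients of $q$ on $[\lambda,2]$ are at most $3\lambda^{-1/2}$ in absolute value. The three-term recurrence and $\|Q\|_*\le c^2+1$ therefore give
$$\|q(Q)\|_*+\|Qq(Q)\|_*\le c^{C/\sqrt\lambda}.$$
Obtain $G$ and $H$ from $q(Q)$ and $Qq(Q)$ by deleting the elements with $\rho(i,j)>r_0$. The deleted parts have spectral norm at most $c^{C/\sqrt\lambda-r_0}$. This is below $\sqrt\lambda/100$ when $r_0$ is a large multiple of $\lambda^{-1/2}$, which proves the claim. ∎

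### Proof of Lemma 3

Distances, $r_0$, $G$, and $H$ refer to $\tilde\Sigma$. Write $\chi_T=\chi_{T,r_0}$. By Lemma 2(ii),
$$\|\chi_Tu\|_Q\le C\|u\|_Q.\tag{A.1}$$

Let $E$ be a difference of two members of $\mathcal C$. Then $|E_{ij}|\le1$ and $\sum_j|E_{ij}|^h\le2c$. Put $\mathcal F=\{(i,j):|E_{ij}|>\tau\}$. Write $E=E^l+E^s$, where $E^l$ retains the elements in $\mathcal F$. Each row or column has at most
$$d=2c\tau^{-h}=\varepsilon\lambda/\tau$$
elements in $\mathcal F$, and bounding row sums gives
$$\big\||E^s|\big\|_2\le2c\tau^{1-h}=\varepsilon\lambda.\tag{A.2}$$

For $1\le z\le16N$, a *$z$-set* is a union of $z$ balls of radius $9r_0$, each centered at one variable. Let $\bar N$ be the largest size of such a set. Lemma 2(i) and $1/\tau\le n\le p$ show that
$$\log\bar N+\log(N/\varepsilon)+\log(1/\tau)\le CL.\tag{A.3}$$

The list has two parts. The first forces $\mathcal F$ to have few elements in every $z$-set. The second uses this to control $u'Eu$.

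*Step 1. Counting large elements.* For each $z$-set $W$, include every nonzero matrix $A$ supported in $W\times W$, with elements in $\{0,\pm1\}$ and at most $d$ nonzero elements in each row and column. If $A$ has $f$ nonzero elements, put
$$x_A=C(z\log p+fL),\qquad t_A=Cw(A,x_A).$$
For given $z$ and $f$ there are at most $p^z(2\bar N^2)^f$ choices. Thus $\sum_Ae^{-x_A}\le p^{-3}$ for a large constant in $x_A$. By Lemma 1(i), the true $\Sigma$ meets these constraints with probability at least $1-2p^{-3}$.

Suppose that $\Sigma$ and $\hat\Sigma$ both meet them, and let $E=\hat\Sigma-\Sigma$. Take $A$ to be the sign matrix of $E$ on $\mathcal F\cap W^2$, if this set is nonempty. Then $\tau f\le C(\sqrt{fx_A/n}+dx_A/n)$. Since $d\le1/\tau$, this gives $f\le Cx_A/(n\tau^2)$. As $n\tau^2$ exceeds a large multiple of $L$, we conclude that
$$|\mathcal F\cap W^2|\,L\le z\log p\quad\text{for every $z$-set }W.\tag{A.4}$$

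Call $(E,u)$ *admissible* if $E\in\mathcal C-\mathcal C$ satisfies (A.4), $u$ is $N$-sparse, and $\|u\|_Q\le1$. In particular, $\|u\|^2\le1/\lambda$. Steps 2 to 4 apply to all admissible pairs, and the constructions there do not involve the data.

*Step 2. Decomposition into levels.* Let $\tilde u=G^{-1}u$, so that $\|\tilde u\|^2\le2$. Define a measure on the variables by
$$\omega(\{i\})=\tilde u_i^2+\tau\sum_{j:(i,j)\in\mathcal F}u_j^2+N^{-1}I(u_i\ne0).$$
Its total mass is at most $2+\tau d/\lambda+1\le4$. Let $K$ be the smallest integer with $2^K>4N$, and put
$$e_i=\omega\{B(i,4r_0)\},\qquad V_k=\{i:e_i>2^{2-k}\},\quad0\le k\le K.$$
The sets $V_k$ increase, $V_0$ is empty, and $V_K$ contains the support of $u$.

We use the Vitali selection. Scan the variables in decreasing order of $e_i$, breaking ties by index, and keep $i$ if $B(i,4r_0)$ is disjoint from the balls already kept. Let $z_k$ be the number of kept centers in $V_k$. Every point of $V_k$ is within $8r_0$ of one of these centers. Disjointness gives
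$$\sum_kz_k2^{-k}\le\frac12\sum_{i\text{ kept}}e_i\le2.\tag{A.5}$$
In particular, $z_k\le16N$. Let $W_k$ be the union of the balls of radius $9r_0$ about these $z_k$ centers. It contains the support of $\chi_{V_k}$.

For $1\le k\le K$, define
$$u^k=(\chi_{V_k}-\chi_{V_{k-1}})u,\qquad v^k=(\chi_{V_k}+\chi_{V_{k-1}})u.$$
Both are supported in $W_k$. Moreover, $\sum_k|u^k|=|u|$, $\ |v^k|\le2|u|$, and
$$u^k_i\ne0\quad\text{implies}\quad e_i\le2^{3-k},\tag{A.6}$$
because such an $i$ is not in $V_{k-1}$.

Let $I_{kj}=\{i:(i,j)\in\mathcal F,\ u^k_i\ne0\}$ and $t^{kj}=\chi_{I_{kj}}u^k$. Let $A_k$ be the matrix with $j$th column $v^k_jt^{kj}$. It is supported in $W_k^2$, has at most $N$ nonzero rows, and agrees with $u^k(v^k)'$ on $\mathcal F$. Telescoping and the symmetry of $E^l$ give
$$u'E^lu=\sum_k(u^k)'E^lv^k=\sum_k\langle A_k,E^l\rangle.\tag{A.7}$$

*Step 3. Norms of the $A_k$.* We show that
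$$\sum_k2^k\|Q^{1/2}A_k\|_F^2\le C/\tau,\qquad\|Q^{1/2}A_k\|_2\le C2^{-k}/\tau.\tag{A.8}$$

On $B(I_{kj},r_0)$, the vector $u=G\tilde u$ is unchanged if $\tilde u$ is set to zero outside $B(I_{kj},2r_0)$. Hence (A.1) and Lemma 2(iii) give
$$\|t^{kj}\|_Q^2\le C\omega\{B(I_{kj},2r_0)\}\le C\sum_{i\in I_{kj}}e_i\le Cd2^{-k}.\tag{A.9}$$
By (A.6), $\sum_{k:u^k_i\ne0}2^ke_i\le16$. Thus the first sum in (A.8) is at most $C\sum_{(i,j)\in\mathcal F}u_j^2\le Cd/\lambda\le C/\tau$.

For the second bound, fix $k$ and a row index $a$, and let $J_a=\{j:(Ht^{kj})_a\ne0\}$. For each $j\in J_a$, some $i\in I_{kj}$ lies within $2r_0$ of $a$. All these points $i$ lie within $4r_0$ of any one of them, say $i_0$. The second term in the definition of $\omega$ and (A.6) give
$$\sum_{j\in J_a}u_j^2\le e_{i_0}/\tau\le2^{3-k}/\tau.$$
Applying the Cauchy-Schwarz inequality in each row, and then (A.9), we get
$$\|HA_ky\|^2\le C\frac{2^{-k}}\tau\sum_jy_j^2\|Ht^{kj}\|^2\le C\frac{4^{-k}d}\tau\|y\|^2$$
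for all $y$. Since $d\le1/\tau$, Lemma 2(iii) completes the proof of (A.8).

*Step 4. A small family of substitutes.* There are too many matrices $A_k$ to put in the list, so we replace them by representatives. Let $\theta=\varepsilon/(16N\bar N^2)$. For every admissible pair we define recursively a *record* at each level $k$, and a vector $f^k$ determined by the first $k$ records. Start with $f^0=0$.

If $z_k=0$, then $u^k=0$ and $A_k=0$, and the record is empty. Otherwise it lists the $z_k$ centers, the set $\mathcal F\cap W_k^2$, and the following numbers, rounded down to multiples of $\theta$:

- $(A_k)_{ij}$ and $u_j$, for $(i,j)\in\mathcal F\cap W_k^2$;
- $\|Q^{1/2}A_k\|_F$ and $\|Q^{1/2}A_k\|_2$;
- $\big\|f^{k-1}+|u^k|\big\|^2$.

For each sequence of first $k$ records that occurs, fix one admissible pair producing it. Denote the level $k$ objects of that pair by $A_k^*$ and $u^{k*}$, and set $f^k=f^{k-1}+|u^{k*}|$.

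We have $\|f^k\|\le k\lambda^{-1/2}$. So, by (A.3) and (A.8), each rounded number has at most $e^{CL}$ possible values. By (A.4) and $L\le\log p$, there are at most $p^{Cz}$ possible level $k$ records with $z_k=z$.

Add to the list all $A_k^*$ with $z_k\ge1$, with tolerances $Cw(Q^{1/2}A_k^*,x_k)$, where
$$x_k=C(z_1+\dots+z_k)\log p.$$
Since $K\le C\log p$, a large constant makes the sum of $e^{-x_k}$ over these matrices at most $p^{-3}$. Each $A_k^*$ has at most $N$ nonzero rows. The hypothesis on $\Sigma$ and $\|\Sigma\|_2\le1$ therefore give
$$w(\Sigma^{1/2}A_k^*\Sigma^{1/2},x_k)\le\sqrt2\,w(Q^{1/2}A_k^*,x_k).$$
Thus $\Sigma$ meets the constraints of both parts with probability at least $1-4p^{-3}$.

*Step 5. Conclusion.* On this event, let $E=\hat\Sigma-\Sigma$, and let $u$ be $N$-sparse with $\|u\|_Q\le1$. The pair is admissible by Step 1. By (A.7),
$$u'Eu=u'E^su+\sum_k\langle A_k-A_k^*,E^l\rangle+\sum_k\langle A_k^*,E\rangle-\sum_k\langle A_k^*,E^s\rangle.$$
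We bound the four terms in absolute value. The first is at most $\varepsilon$ by (A.2). The second is at most $K\bar N^2\theta\le\varepsilon$, since $A_k$ and $A_k^*$ are supported in $W_k^2$ and have the same record.

The bounds (A.8) hold for the $A_k^*$ too, since the norms were recorded and $\theta\le2^{-K}$. By (A.5), $\sum_k2^{-k}x_k\le C\log p$. The constraints and the Cauchy-Schwarz inequality then bound the third term by
$$C\sqrt{\frac{\log p}{n\tau}}+C\frac{\log p}{n\tau}\le C\varepsilon.$$

For the fourth, the last recorded number gives
$$\|f^k\|^2\le\big\|f^{k-1}+|u^k|\big\|^2+\theta\le\|f^{k-1}\|^2+2(f^K)'|u^k|+\|u^k\|^2+\theta.$$
Summing, $\|f^K\|^2\le2\|f^K\|\|u\|+\|u\|^2+1$, so $\|f^K\|\le C\lambda^{-1/2}$. If column $j$ of $A_k^*$ is nonzero, then $u_j$ was recorded at level $k$. Consequently,
$$\sum_k|(A_k^*)_{ij}|\le2f^K_i\{|u_j|+\theta I(j\in W_K)\}.$$
By (A.2), the fourth term is at most $2\varepsilon\lambda\|f^K\|(\|u\|+1)\le C\varepsilon$. ∎

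### Proof of Theorem 1

Let $\lambda$ run through $\max(2^{-j},m)$, $j=0,1,\dots$, stopping after the step with $\lambda=m$. Use a fresh subsample at each step. We maintain the property
$$|u'(\tilde\Sigma-\Sigma)u|\le\tfrac12u'(\Sigma+\lambda I)u\quad\text{for all $N$-sparse }u.\tag{A.10}$$
It holds at $\lambda=1$ with $\tilde\Sigma=I/2$.

Property (A.10) implies $u'\Sigma u\le2u'Qu\le3u'(\Sigma+\lambda I)u$ for these $u$. Apply Lemma 3, conditionally on the earlier subsamples, with a small multiple of $\varepsilon$. It gives
$$|u'(\hat\Sigma-\Sigma)u|\le(\varepsilon/2)\,u'(\Sigma+\lambda I)u.$$
This yields (A.10) at the next value of $\lambda$, with $\hat\Sigma$ in place of $\tilde\Sigma$. At $\lambda=m$ it yields (3.2).

At each step, $1/\tau\le C_\varepsilon(m/\lambda)s_\Sigma$. The step therefore needs at most $C_\varepsilon(m/\lambda)(s_\Sigma\log p+s_\Sigma^2L)$ observations, and the factors $m/\lambda$ sum to at most 3. The total failure probability is at most $4p^{-3}(2+\log_2\kappa)\le1/p$. ∎

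### Proof of Lemma 4

We may assume that $\varepsilon$ is small, once $\|O\|_2\le2$ is shown. Write $P=P_T$. Since $P\hat\Sigma P=P$, (3.2) gives $P\Sigma P\preceq(1-\varepsilon)^{-1}P$. Hence $O^2\preceq2O$ and $\|O\|_2\le2$.

For $y$ supported in $T$, let $q_W(\Sigma)$ be the maximum of $2y'u-u'\Sigma u$ over $u$ supported in $W$. Let $W_0$ be the ball $B(T,r)$ defined by $\Sigma$. Taking $u=\chi_{T,r}\Sigma^{-1}y$ and using Lemma 2(ii), we get
$$q_{W_0}(\Sigma)\ge(1-C\varepsilon)y'\Sigma^{-1}y.$$
The same argument for $\hat\Sigma$ gives $y'Py\ge(1-C\varepsilon)y'\hat\Sigma^{-1}y$. By (3.2),
$$y'\hat\Sigma^{-1}y\ge q_{W_0}(\hat\Sigma)\ge(1+\varepsilon)^{-1}q_{W_0}(\Sigma).$$
Thus $y'Py\ge(1-C\varepsilon)y'\Sigma^{-1}y$, and
$$\|(O-I)\Sigma^{-1/2}y\|^2=y'P\Sigma Py-2y'Py+y'\Sigma^{-1}y\le C\varepsilon\,y'\Sigma^{-1}y.\qquad∎$$

### Proof of Theorem 2

We always take $s\log p=o(n)$. For fixed $\gamma$ there are at most $\exp(C_\gamma s\log p)$ scores. An empirical distribution function based on $k$ observations has uniform error above $t$ with probability at most $2e^{-2kt^2}$ (Massart (1990)). By a union bound, the validation errors approximate the true errors, uniformly over scores and thresholds, with expected error $o(1)$.

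It therefore suffices to exhibit, for each parameter value, one score and one threshold with small expected excess error. They may depend on the parameters and on $\hat\Sigma$.

**(i)** Choose $s$ so that also $s/(1+s_\delta+s_\Delta)\to\infty$. Fix $\alpha>0$. We choose, in this order, a large $K_0$, a small $\gamma$, and a small $\varepsilon$, and show that the expected excess error is at most $C\alpha+o(1)$ uniformly. Letting $\alpha\to0$ slowly then proves the claim.

Under (S1), eventually $\kappa\le s_\Sigma\le n$ and $\log s_\Sigma\le CL_p$. Considering $s_\Sigma\le n^{1/4}$ and $s_\Sigma>n^{1/4}$ separately, we get $s_\Sigma^2\log n=o(n)$. Since $\log N\le C_\varepsilon(\log n+\sqrt\kappa\log c)$, Theorem 1 applies to $\Sigma=\Sigma_1$. We condition on a value of $\hat\Sigma$ satisfying (3.2).

*Choice of the candidate.* If $|\delta_j|>n$ for some $j$, one of the scores $\pm x_j$ has error at most $\Phi(-n/2)$, where $\Phi$ is the standard normal distribution function. Suppose otherwise.

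At most $d_pt^{-2g}$ components of $\delta$ exceed $t$ in absolute value, and the squares of the others sum to at most $d_pt^{2-2g}$. Choosing $t$ to make this bound $\varepsilon^2m$ leaves at most $C_\varepsilon s_\delta$ components. In the same way, $C_\varepsilon s_\Delta$ elements approximate $\Delta$ within $\varepsilon m$ in Frobenius norm. After rounding, we have for large $n$ a candidate with
$$\|\delta_0-\delta\|\le2\varepsilon\sqrt m,\qquad\|\Delta_0-\Delta\|_F\le2\varepsilon m.$$
By Lemma 1(ii), replacing the class 2 law of $x$ by $N_p(\mu_1+\delta_0,\Sigma+\Delta_0)$ changes every misclassification rate by at most $C\varepsilon$. We make this replacement.

*Choice of $a$.* Put
$$b_a=\Sigma^{-1/2}\delta_0/\sqrt a,\qquad U_a=\Sigma^{-1/2}\Delta_0\Sigma^{-1/2}/a.$$
Let $R_a$ be the Bayes rate for $N_p(0,I)$ against $N_p(b_a,I+U_a)$, so that $|R_1-R_B|\le C\varepsilon$. Take the smallest $a=(1+\gamma)^j$, $j\ge1$, with $\|b_a\|^2+\|U_a\|_F\le K_0$. Then $a\le n^5$ for large $n$, and $I+U_a\succeq(1-1/a)I\succeq(\gamma/2)I$.

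We claim that $R_a\le R_1+\alpha$. Lemma 1(ii) covers each of three cases.

- If $j>1$, then $\|b_a\|^2+\|U_a\|_F\ge K_0/2$, so $R_a\le\alpha$ for large $K_0$.
- If $j=1$ and $I+U_1$ has an eigenvalue below $\sqrt\gamma$, then $I+U_a$ has one below $\sqrt\gamma+\gamma$. So $R_a\le\alpha$ for small $\gamma$.
- Otherwise, $N_p(b_a,I+U_a)$ and $N_p(b_1,I+U_1)$ are within $C_{K_0}\sqrt\gamma\le\alpha$ in total variation.

*Accuracy of the score.* Averaged over $\bar x$ and $\xi$, the vector $z=\Sigma^{-1/2}y$ has law $N_p(0,I)$ in class 1 and $N_p(b_a,I+U_a)$ in class 2. The score (3.4) equals
$$\tfrac12z'O\{I-(I+U_aO)^{-1}\}z+z'O(I+U_aO)^{-1}b_a.\tag{A.11}$$
With $I$ in place of $O$, this is the log likelihood ratio of $z$, up to an additive constant.

Let $\mathcal V$ be the image under $\Sigma^{-1/2}$ of the vectors supported in $T$. It contains $b_a$ and the range of $U_a$, and is invariant under $(I+U_a)^{-1}$. By Lemma 4, $\|U_aO-U_a\|_F\le CK_0\sqrt\varepsilon$. For small $\varepsilon$, the inverse in (A.11) therefore exists and
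$$\|(I+U_aO)^{-1}-(I+U_a)^{-1}\|_F\le C_{K_0,\gamma}\sqrt\varepsilon.$$
Now use $\|O\|_2\le2$, and Lemma 4 again on $\mathcal V$. The quadratic and linear coefficients of (A.11) are then within $C_{K_0,\gamma}\sqrt\varepsilon$ of those of the log likelihood ratio, in Frobenius and Euclidean norm.

Add a constant to the score so that the two functions have equal means in class 1. Since $\|b_a\|^2+\|U_a\|_F\le K_0$, their difference has second moment at most $C_{K_0,\gamma}\varepsilon$ in both classes. By Lemma 1(iii), the expected error is at most $R_a+C_{K_0,\gamma}\sqrt\varepsilon$. This is at most $R_B+C\alpha$ for small $\varepsilon$.

**(ii)** Let $\psi_n\to\infty$ slowly. Put $t^2=\psi_n^2\log p/n$, $\ s_0=\lceil n/(\psi_n\log p)\rceil$, and $s=3s_0$. By (S2), we can arrange that $d_pt^{2-2g}+c_{1p}t^{2-\eta}=o(D_p^2)$.

Select the $s_0$ largest components of $\delta$ and the $s_0$ largest elements of $\Delta$ on or above the diagonal, in absolute value. Their squares sum to at least $\min(s_0t^2,D_p^2/3)$, which diverges. Let $T$ be the set of variables involved, so that $|T|\le s$. Let $\Delta_0$ be the corresponding symmetric truncation of $\Delta$, rounded to the grid.

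Along any sequence of parameters, we may pass to a subsequence on which $\|\delta_T\|$ diverges or is bounded. In the first case, use the linear score in (3.3), with $\delta_0$ a rounding of $\delta_T/\|\delta_T\|$. Its variances are bounded, and the difference of its class means diverges.

In the second case, $\|\Delta_0\|_F\to\infty$. Averaged over $\bar x$, the quadratic score in (3.3) has standard deviations $O(\|\Delta_0\|_F)$. Its class means differ by
$$\langle\Delta_0,\Delta\rangle+\delta'\Delta_0\delta=\{1+o(1)\}\|\Delta_0\|_F^2.$$
In both cases, Chebyshev's inequality with the midpoint threshold shows that the error tends to zero. ∎

### Proof of Theorem 3

Pass to a subsequence on which $n$ is at most a fixed multiple of one of
$$s_\delta\log p,\qquad s_\Delta\log p,\qquad s_\Sigma\log p,\qquad s_\Sigma^2L_p.$$
Constants may now depend on this multiple. Let $M=\lfloor p^{2/3}\rfloor$, and let $\gamma>0$ be a small constant.

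In each case we give a null model and a prior on $\Theta$ with two properties.

(a) The Bayes rate at every point of the prior is below that of the null model by a fixed positive amount.

(b) For $x$ from either class, the chi-square divergence of the mixture law of $(X,x)$ from its null law tends to zero.

By (b), the average error of any rule under the prior is at least the null Bayes rate minus $o(1)$. The theorem then follows from (a).

**The first two cases.** The null model has both classes equal to $N_p(0,mI)$. Let $s=\lfloor\min(s_\delta,n)\rfloor$ or $s=\lfloor\min(s_\Delta,n)\rfloor$, respectively. Then $n\le Cs\log p$, and $s\to\infty$ by (C3). Choose one position uniformly from each of $s$ disjoint blocks of $M$ variables.

In the first case, set $\delta_j=\gamma\sqrt{m/s}$ at these positions. In the second, set $\Delta_{jj}=\gamma m/\sqrt s$. Conditions (C1) and (C2) hold. Property (a) is immediate in the first case. In the second, it follows from the central limit theorem for the sum of squares of the chosen variables.

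For two draws from the prior, each shared position contributes a factor of at most $e^{(n+1)\gamma^2/s}\le p^{1/4}$ to the null expectation of the product of likelihood ratios. The divergence is thus at most $(1+p^{1/4}/M)^s-1\to0$.

**The last two cases.** Lowering $\kappa$ and $c$ shrinks $\Theta$, and $s_\Sigma=n$ falls in the third case. So we may assume $s_\Sigma\le n$. By (C3), $s_\Sigma\to\infty$. We take $\mu_1=0$ and $\Delta=0$.

*Step 1. The null covariance matrix.* Let $b=\lfloor c/4\rfloor$. Take a rooted $b$-ary tree of the smallest depth $\ell$ for which the number of leaves, $N=b^\ell$, is at least $\max(s_\Sigma^4,e^{L_p/20})$. Then
$$\ell\le C\sqrt\kappa,\qquad N\le p^{1/4},\qquad\log N=o(s_\Sigma).$$
Put $w_0=w_\ell=\ell$, and $w_j=1$ for $0<j<\ell$. For a vertex $v$, let $|v|$ be its depth and $v^-$ its parent. Define the symmetric matrix $\mathcal L$ by
$$u'\mathcal Lu=\sum_{v\ne\text{root}}b^{-|v|}(f_v-f_{v^-})^2,\qquad f_v=u_v\big/\sqrt{w_{|v|}b^{-|v|}}.$$
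Then $0\preceq\mathcal L\preceq4I$. Append $N$ blocks of $M$ isolated vertices, on which $\mathcal L$ is zero, and put $\Sigma_0=\mathcal L/16+2mI$.

Let $k=2\lceil\kappa\rceil$. There is a 3-regular graph on $k$ vertices whose Laplacian $\mathcal L_k$ has second smallest eigenvalue at least $24\lambda_0$, for an absolute constant $\lambda_0>0$ (see Hoory, Linial, and Wigderson (2006)). Give each vertex $k$ copies and set
$$\Sigma^\circ=\Sigma_0\otimes I_k+I\otimes\mathcal L_k/24,\qquad\Omega=(\Sigma^\circ)^{-1}.$$
This uses at most $(2N+NM)k\le p$ variables for large $n$. The remaining variables are independent with variance $1/2$ and play no role. The eigenvalues of $\Sigma^\circ$ lie in $[2m,1/2+2m]$, and each row has at most $b+5\le c/2$ nonzero elements. Let $\delta$ be the unit vector at one copy of the root, and let $\beta=\Omega\delta$.

*Step 2. Two properties of $\Omega$.* The off-diagonal elements of $\Sigma_0$ are nonpositive. Hence the elements of $(\Sigma_0+\lambda I)^{-1}$ are nonnegative and decrease in $\lambda\ge0$. Expanding in the eigenvectors of $\mathcal L_k$, we find that any element of $\Omega$ between copies of $v$ and $\tilde v$ is at most $\Gamma_{v\tilde v}$ in absolute value, where
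$$\Gamma=k^{-1}\Sigma_0^{-1}+(\Sigma_0+\lambda_0I)^{-1},\qquad\|\Gamma\|_2\le C.$$
In particular, $\delta'\Omega\delta\le C$. Let $\Gamma_0$ be the submatrix of $\Gamma$ on the leaves. By symmetry its row sums are equal, so they are at most $C$.

Next we show that
$$\text{the average of $\beta$ over the copies of any leaf is at least }1/(C\sqrt N).\tag{A.12}$$
This average is $k^{-1}$ times the element of $\Sigma_0^{-1}$ between the root and the leaf. By symmetry, the root column of $\Sigma_0^{-1}$ has the value $\sqrt{w_jb^{-j}}f_j$ at depth $j$, for some $f_j\ge0$. Multiply its defining equation at $v$ by $\sqrt{w_{|v|}b^{-|v|}}$ and sum over depths at least $j$. This gives
$$f_{j-1}-f_j=32m\sum_{i\ge j}w_if_i\quad(1\le j\le\ell),\qquad2m\sum_{i\ge0}w_if_i=\sqrt\ell.$$
Thus $f_j$ decreases, $f_0\ge1/(6m\sqrt\ell)$, and $f_{j-1}\le(1+64m\ell)f_j$. Since $m\ell^2\le C$, we get $f_\ell\ge\kappa/(C\sqrt\ell)$. This proves (A.12).

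*Step 3. The prior.* Let $J=\lfloor(\kappa c/24)^{1/(1-h)}\rfloor$, which is of order $s_\Sigma$, and let $t=\gamma/J$. Fix $J$ disjoint groups of $\lfloor N/J\rfloor$ leaves. Independently for each of the $N$ blocks, choose one isolated vertex uniformly, and join it to one uniformly chosen leaf from each group.

Condition on every leaf receiving at most $12J$ edges. Each count is binomial with mean at most $2J$. So this event has probability at least $1-N2^{-12J}\ge1/2$.

For each edge, put covariance $t$ between one copy of each endpoint. At each vertex, assign its edges to its copies cyclically. At a leaf, choose the starting copy to maximize the sum of $\beta$ over the copies used, counted with multiplicity. With the tree variables first, the common covariance matrix is
$$\Sigma=\begin{pmatrix}\Omega_1^{-1}&Z\\Z'&\Omega_2^{-1}\end{pmatrix},$$
where $\Omega_1$ and $\Omega_2$ are the diagonal blocks of $\Omega$. The new elements add at most $(12J/k+1)t^h\le c/4+1\le c/2$ to each row sum in (C2).

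Let $A$ be the adjacency matrix between leaves and isolated vertices, and use tildes for a second draw. Put
$$Y=\Omega_2\tilde Z'\Omega_1Z,\qquad\bar Y=Ct^2\tilde A'\Gamma_0A.$$
Expand traces as sums over sequences of edges. Step 2, and the fact that $\Gamma$ is diagonal on the isolated vertices, give $|\mathrm{tr}\,Y^j|\le\mathrm{tr}\,\bar Y^j$ for all $j\ge1$. The matrix $\bar Y$ is nonnegative, with row and column sums at most $Ct^2J^2\le1/4$.

Taking the two draws equal shows that $\|\Omega_1^{1/2}Z\Omega_2^{1/2}\|_2\le1/2$. Hence $\Sigma^\circ/2\preceq\Sigma\preceq3\Sigma^\circ/2$, and the prior is supported in $\Theta$.

*Step 4. Property (a).* Let $e$ be the indicator vector of all copies of the $N$ chosen isolated vertices. Then $e'\Omega_2^{-1}e=2mkN\le CN$. By (A.12) and the choice of starting copies, $\beta'Ze\ge tNJ/(C\sqrt N)=\gamma\sqrt N/C$. Therefore
$$\delta'\Sigma^{-1}\delta-\delta'\Omega\delta\ \ge\ \beta'Z\Omega_2Z'\beta\ \ge\ \frac{(\beta'Ze)^2}{e'\Omega_2^{-1}e}\ \ge\ \frac{\gamma^2}C.$$
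The first inequality comes from the series for $(\Omega_1^{-1}-Z\Omega_2Z')^{-1}$. The Bayes rate is $\Phi(-\sqrt{\delta'\Sigma^{-1}\delta}/2)$, and $\delta'\Omega\delta\le C$. So (a) holds.

*Step 5. Property (b).* The means are the same under the prior and the null model. We may thus center all $n+1$ observations. By Gaussian integration, the null expectation of the product of the likelihood ratios of two draws is
$$\det(I-Y)^{-(n+1)}=\exp\Big\{(n+1)\sum_{j\ge1}\mathrm{tr}(Y^j)/j\Big\}.$$
Only isolated vertices chosen in both draws contribute to $\mathrm{tr}\,\bar Y^j$. For a vertex $a$ chosen in the second draw, put $\zeta_a=\max_v(\tilde A'\Gamma_0A)_{av}$. The column sum bound gives
$$\mathrm{tr}\,\bar Y^j\le4^{1-j}Ct^2\sum_{a\text{ shared}}\zeta_a.$$
So the expectation is at most $\prod_{a\text{ shared}}e^{\vartheta\zeta_a}$, where $\vartheta=Cnt^2$.

This product is at least 1. Removing the conditioning from the second draw therefore costs at most a factor of 2 in the expectation of the product minus 1. Given the first draw, the blocks of the second are then independent. Each shares its vertex with probability $1/M$, independently of its leaves. Hence the divergence is at most
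$$2\{(1+\Psi/M)^N-1\},\tag{A.13}$$
where $\Psi$ is any upper bound, valid for all first draws, on the conditional mean of $e^{\vartheta\zeta_a}$.

The elements of $\Gamma_0A$ are at most $C$, and its column sums are at most $CJ$. In the third case, $n\le CJ\log p$ and $\zeta_a\le CJ$. For small $\gamma$, we can take $\Psi=e^{C\gamma^2n/J}\le p^{1/4}$.

In the fourth case, $\vartheta\le C\gamma^2L_p$, so $e^{C\vartheta}\le N^{1/4}$ for small $\gamma$. Use $e^{\vartheta y}\le1+ye^{C\vartheta}$ for $0\le y\le C$, and the independence of the $J$ chosen leaves. For each $v$,
$$\mathrm E\exp\{\vartheta(\tilde A'\Gamma_0A)_{av}\}\le\exp(CN^{1/4}J^2/N)\le2$$
for large $n$, because $J^2\le N^{1/2}$. Only $N$ columns of $A$ are nonzero, so we can take $\Psi=2N\le2p^{1/4}$.

In both cases $N\Psi/M\to0$. Thus (A.13) tends to zero, which proves (b). ∎
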